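# HiGrad Without Smoothness: Uncertainty Quantification for Almost Every Convex Problem

Claude

*Autonomous unpublished manuscript*

**Abstract.** The HiGrad procedure of Su and Zhu equips stochastic gradient descent with an asymptotically exact $t$-confidence interval when the objective has a positive-definite Hessian that is Lipschitz at the minimizer. Later work on nonsmooth problems assumes a smooth active manifold instead. This paper removes both requirements. Keeping the HiGrad tree and pivot but changing the update along a segment, we obtain exact coverage whenever the optimal value has a second-order expansion under linear perturbations and the limiting variance is nonzero. The expansion holds for almost every linear perturbation of any convex problem, smooth or not, constrained or not, and it is necessary for regular asymptotically linear estimation. The procedure evaluates one subgradient per observation, is statistically efficient, and also gives an interval of oracle length. By contrast, the original HiGrad interval can fail for almost every perturbation of a twice continuously differentiable, strongly convex objective.

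## 1 Introduction

When data arrive in a stream, an estimate and its error bar must both be computed in one pass. For the problem
$$
\min_{\theta\in\Theta}\ f(\theta):=\mathbb E f(\theta,Z),\tag{1}
$$
the usual estimate is the average of the iterates of stochastic gradient descent (SGD), which is asymptotically normal (Ruppert, 1988; Polyak and Juditsky, 1992). Su and Zhu (2023) supply the error bar. Their HiGrad procedure runs SGD along a tree and compares the threads. Their main theorem shows that the resulting $t$-interval has the correct limiting coverage.

That theorem requires an unconstrained problem, a globally Lipschitz gradient, and a positive-definite Hessian that is Lipschitz at the minimizer. Many convex problems have none of these properties. Constraints, penalties, and piecewise linear losses create kinks, whose location may depend on the unknown distribution of $Z$.

This paper proves the HiGrad theorem without differentiability of $f$. We assume only that the optimal value of the *tilted* objective $f(\theta)-v^\top\theta$ has a second-order expansion at the single point $v=0$, with no rate on the remainder. For a variant that we call *damped HiGrad*, we show the following.

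- The HiGrad pivot has its $t$ limit, and a second interval has the length one would obtain by knowing the variance (Proposition 1 and Theorem 2).
- For every square-integrable convex loss and every closed convex $\Theta$, the assumptions hold at almost every tilt for which a minimizer exists (Theorem 3). The original procedure has no such guarantee (Proposition 4).
- The estimator is efficient, and the assumption on the objective is necessary for a regular asymptotically linear estimator to exist (Propositions 5 and 6).

At a high level, a convex objective has *soft* directions, in which the minimizer responds linearly to a tilt, and *stiff* directions, in which it does not respond to first order. Our update makes the effective step size vanish in the stiff directions, without having to decide which directions these are.

Inference for SGD on smooth objectives has a large literature, including covariance estimation (Chen et al., 2020), random scaling (Lee et al., 2022), and coverage rates for parallel runs and the bootstrap (Zhu et al., 2024; Sheshukova et al., 2026). ROOT-SGD (Li et al., 2022; Li, 2024) needs only continuity of the Hessian at the minimizer, but assumes mean-square Lipschitz gradients and evaluates two per observation.

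The closest work is that of Davis et al. (2024), which follows Duchi and Ruan (2021) and proves normality and optimality in nonsmooth stochastic approximation. Jiang et al. (2025) add a consistent covariance estimator under eighth moments. These two papers require a solution map that is continuously differentiable near $v=0$, a smooth active manifold, and regularity conditions along that manifold. Such conditions are generic for semialgebraic problems, but can fail on a set of tilts of positive measure for general convex problems (Section 3). Their framework also includes nonconvex problems and variational inequalities, which ours does not. For offline convex $M$-estimation, see Hjort and Pollard (1993) and Brunel (2025).

Several ingredients below are borrowed. The update is a form of dual averaging (Nesterov, 2009), restarted with doubling lengths (Hazan and Kale, 2014) and followed by Le Cam's one-step correction. Estimating the slope within stochastic approximation goes back to Venter (1967), and Chen et al. (2022) estimate inverse-Hessian products from subgradients. Constraints are handled by the reduction of Cutkosky and Orabona (2018). Our use of a Fenchel gap is in the spirit of Brezis and Ekeland (1976). The new elements are the degenerate update and the linearization in Lemma 12, which uses no Taylor expansion of $f$.

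Section 2 presents the procedure, its guarantees, and a proof sketch. Section 3 gives examples, Section 4 gives extensions, and Section 5 discusses open questions. The appendices contain the proofs.

## 2 The Damped HiGrad Procedure

### 2.1 Problem statement

Let $f:\mathbb R^d\to\mathbb R$ be convex, and let $\Theta$ be a nonempty closed convex set with Euclidean projection $\Pi$. The observations $Z_1,\dots,Z_N$ are independent copies of $Z$. For each one we may evaluate a measurable function $g(\theta,Z_j)$ at one point $\theta\in\Theta$, where
$$
s(\theta):=\mathbb E g(\theta,Z)\in\partial f(\theta).
$$
The target is $\mu^*=\mu(\theta^*)$, where $\theta^*$ minimizes $f$ over $\Theta$ and $\mu:\mathbb R^d\to\mathbb R$ is differentiable at $\theta^*$ with gradient $\nu$.

The main example is the **convex loss model**. Here $f$ is as in (1), each $f(\cdot,z)$ is convex on $\mathbb R^d$, $\mathbb Ef(\theta,Z)^2<\infty$ for every $\theta$, and $g(\cdot,z)$ is any measurable choice of subgradient of $f(\cdot,z)$.

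### 2.2 The tree and its updates

We use the tree of Su and Zhu. A segment at level $k\in\{0,\dots,K\}$ has $n_k$ observations and, if $k<K$, has $B_{k+1}\ge2$ children. Write $\#\mathbf s$ for the level of a segment $\mathbf s$, so that $\sum_{\mathbf s}n_{\#\mathbf s}=N$. There are $T=B_1\cdots B_K\ge 2$ root-to-leaf paths, called threads. Throughout, the shape of the tree is fixed, each $n_k/N$ has a positive limit, and every step uses a fresh observation.

**Constraints.** Let $\eta(\theta)$ be the unit vector along $\theta-\Pi\theta$, with $\eta=0$ on $\Theta$. Put
$$
\widetilde g(\theta,z)=g(\Pi\theta,z)+\big(1+\|g(\Pi\theta,z)\|\big)\eta(\theta).
$$
Without constraints, $\widetilde g=g$.

**Pilot.** Let $m=\lceil\sqrt N\rceil$, $\tau=m^{-1/10}$, $v_0=0$, and $v_i=\tau e_i$ for $1\le i\le d$. For each $i=0,\dots,d$, start from a fixed $\vartheta_0\in\Theta$ and take $m$ steps
$$
\vartheta_j=\Pi\big(\vartheta_{j-1}-m^{-3/4}(g(\vartheta_{j-1},Z_j)-v_i)\big).
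$$
Let $\widetilde\theta_i$ be the average of $\vartheta_0,\dots,\vartheta_{m-1}$. Define a matrix $\widehat A$, a vector $\widehat a$, and a scalar $\kappa$ by
$$
\widehat Ae_i=\frac{\widetilde\theta_i-\widetilde\theta_0}{\tau},\qquad
\widehat a_i=\frac{\mu(\widetilde\theta_i)-\mu(\widetilde\theta_0)}{\tau},\qquad
\kappa=20(1+\|\widehat A\|_F).
$$
Let the columns $Q_1,\dots,Q_d$ of $Q$ be orthonormal eigenvectors of $(\widehat A+\widehat A^\top)/2$.

**Runs.** Let $\psi(t)=t^2/2-\log\cosh t$, so that $\psi'(t)=t-\tanh t$ and $\psi''(t)=\tanh^2t$. A *run* of length $n$ with *anchor* $y$ starts from $G_0=0$ and iterates
$$
\theta_j=y-\frac{\kappa}{\sqrt n}\,Q\,\psi'(Q^\top G_j),\qquad
G_{j+1}=G_j+\frac{\widetilde g(\theta_j,Z_{j+1})}{\sqrt n},\tag{2}
$$
where $\psi'$ acts coordinatewise. It returns
$$
\overline\theta=\frac1n\sum_{j=0}^{n-1}\theta_j,\qquad
\widehat\theta=\overline\theta-\frac{\widehat A\,G_n}{\sqrt n}.
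$$
Without the $\tanh$ term, (2) would be SGD with step size $\kappa/n$.

**Segments.** The root performs the pilot and then $R=\lfloor\frac23\log_2N\rfloor$ runs, of lengths
$$
\ell_k=2^{k-1}\ell,\qquad \ell=\left\lfloor\frac{n_0-(d+1)m}{2^R-1}\right\rfloor .
$$
Its remaining observations, fewer than $2^R$, are unused. The first anchor is $\widetilde\theta_0$, and each later anchor is the $\overline\theta$ of the preceding run. The root's estimate is the length-weighted average of the $R$ outputs $\widehat\theta$.

Every other segment is a single run, anchored at the $\overline\theta$ of its parent's last run, and its estimate is that run's $\widehat\theta$. We write $\widehat\theta^{\mathbf s}$ for the estimate of segment $\mathbf s$.

### 2.3 Two confidence intervals

Take nonnegative weights $w_0,\dots,w_K$ that sum to one. They may be fixed with $w_K>0$, or they may be Su and Zhu's optimal weights $w_k=n_kB_1\cdots B_k/N$. For a thread $\mathbf t$ with segments $\mathbf s_0,\dots,\mathbf s_K$, put
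$$
\mu^{\mathbf t}=\mu\Big(\sum_kw_k\widehat\theta^{\mathbf s_k}\Big).
$$
Let $\boldsymbol\mu\in\mathbb R^T$ collect these values, and let $\overline\mu$ be their mean. Let $\Sigma_{\mathbf t,\mathbf t'}$ be the sum of $w_k^2N/n_k$ over the levels at which $\mathbf t$ and $\mathbf t'$ share a segment. The HiGrad standard error is
$$
\mathrm{SE}=\sqrt{\frac{\mathbf 1^\top\Sigma\mathbf 1\;(\boldsymbol\mu-\overline\mu\mathbf 1)^\top\Sigma^{-1}(\boldsymbol\mu-\overline\mu\mathbf 1)}{T^2(T-1)}} .
$$
We also accumulate $\widehat\sigma^2=N^{-1}\sum(\widehat a^\top\widetilde g)^2$ over all steps of all runs. The two intervals are
$$
I_t=\overline\mu\pm t_{T-1,1-\alpha/2}\,\mathrm{SE},\qquad
I_z=\overline\mu\pm z_{1-\alpha/2}\,\widehat\sigma/\sqrt N,
$$
where $I_z$ always uses the optimal weights.

### 2.4 Correct coverage probabilities

Define the convex conjugate
$$
\varphi(v)=\sup_{\theta\in\Theta}\{v^\top\theta-f(\theta)\}.
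$$

**Assumption 1 (Regularity of the optimal value).** The function $\varphi$ is finite near $0$. For some $\theta^*$ and some symmetric matrix $A$,
$$
\varphi(v)=\varphi(0)+v^\top\theta^*+\tfrac12v^\top Av+o(\|v\|^2)\qquad(v\to0).
$$

The set $\partial\varphi(v)$ consists of the minimizers of the tilted problem. Hence these exist for small $v$, and $\theta^*$ is the unique minimizer at $v=0$. The matrix $A$ is positive semidefinite and may be singular. Its range consists of the soft directions and its kernel of the stiff ones.

**Assumption 2 (Regularity of the noisy subgradient).** The function $\mathbb E\|g(\theta,Z)\|^2$ is bounded on bounded subsets of $\Theta$. The variables $\|g(\theta,Z)\|^2$ are uniformly integrable for $\theta\in\Theta$ near $\theta^*$. Finally, $A\operatorname{Cov}(g(\theta,Z))A\to W$ as $\theta\to\theta^*$ in $\Theta$, where $W=A\operatorname{Cov}(g(\theta^*,Z))A$.

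Su and Zhu's assumptions imply these two, with $\Theta=\mathbb R^d$ and $A=\nabla^2f(\theta^*)^{-1}$. For convex problems, the smooth solution map assumed by Davis et al. (2024) is $\nabla\varphi$, so their hypothesis also implies Assumption 1.

Write $\sigma^2=\nu^\top W\nu$.

**Proposition 1.** *Under Assumptions 1 and 2, if $\sigma>0$, then*
$$
\frac{\overline\mu-\mu^*}{\mathrm{SE}}\Longrightarrow t_{T-1}.
$$
*Moreover, $\widehat\sigma\to\sigma$ in probability, and with the optimal weights $\sqrt N(\overline\mu-\mu^*)\Rightarrow\mathcal N(0,\sigma^2)$.*

The main theorem follows at once.

**Theorem 2 (Confidence intervals).** *Under Assumptions 1 and 2, if $\sigma>0$, then*
$$
\lim_{N\to\infty}\mathbb P(\mu^*\in I_t)=\lim_{N\to\infty}\mathbb P(\mu^*\in I_z)=1-\alpha .
$$
*The length of $I_z$ is $(2z_{1-\alpha/2}\,\sigma+o_{\mathbb P}(1))/\sqrt N$.*

For comparison, Su and Zhu compute that their default $90\%$ interval is on average $1.318$ times this length.

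**Theorem 3 (Almost every convex problem).** *In the convex loss model, Assumption 1 implies Assumption 2. Moreover, fix any such model and any closed convex $\Theta$. For Lebesgue-almost every $v$ at which the tilted problem has a minimizer, the loss $f(\theta,z)-v^\top\theta$ satisfies both assumptions.*

**Remark.** The case $\sigma=0$ occurs, for example, when $\nu$ is stiff. Lemma 7 then shows that the error and both lengths are $o_{\mathbb P}(N^{-1/2})$. Widening either interval on each side by $c/\sqrt N$, for any $c>0$, gives coverage tending to one.

The next result shows that the original updates had to be changed.

**Proposition 4.** *There is a twice continuously differentiable $f:\mathbb R\to\mathbb R$ with $\frac12\le f''\le\frac32$ for which the following holds. Take $\mu(\theta)=\theta$ and $g(\theta,Z)=f'(\theta)-v+Z$, with $Z\sim\mathcal N(0,1)$. For almost every $v$, the original HiGrad interval satisfies*
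$$
\liminf_{N\to\infty}\mathbb P(\text{the interval covers }\mu^*)=0
$$
*for every tree and weights as above, every initial point, and all step sizes $\gamma_j=c_1(j+c_2)^{-\beta}$ with $c_1>0$, $c_2>-1$, and $\frac12<\beta<1$.*

Theorem 2 applies to this example at every $v$. A counterexample to Ruppert–Polyak averaging at a single problem with a continuous Hessian appears in Li (2024).

### 2.5 Optimality

Let $\widehat\theta_N=\sum_{\mathbf s}(n_{\#\mathbf s}/N)\widehat\theta^{\mathbf s}$. Let $P$ be the law of $Z$. For a bounded mean-zero function $\chi$, define $dP_t=(1+t\chi)\,dP$.

**Proposition 5 (Efficiency).** *In the convex loss model under Assumption 1,*
$$
\sqrt N(\widehat\theta_N-\theta^*)=-\frac1{\sqrt N}\sum_{j=1}^NAg(\theta^*,Z_j)+o_{\mathbb P}(1).\tag{3}
$$
*For small $t>0$, minimizers $\theta^*_t$ of (1) under $P_t$ exist and satisfy*
$$
\theta_t^*=\theta^*-t\,\mathbb E[\chi(Z)Ag(\theta^*,Z)]+o(t).\tag{4}
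$$

By (4), $-Ag(\theta^*,Z)$ is the efficient influence function of the minimizer. Thus (3) says that $\widehat\theta_N$ is regular and attains the bound of the convolution theorem (van der Vaart, 1998, Theorem 25.20 and Lemma 25.23).

For a converse, fix any $f$ and $\Theta$, and consider the loss $f(\theta)-Z^\top\theta$ with $Z\sim\mathcal N(v,I)$. Suppose that a minimizer $\theta(v)$ is chosen for each small $v$. An estimator $\check\theta_N$ is *regular asymptotically linear* at $v=0$ if both of the following hold:

- Under $v=0$, $\sqrt N(\check\theta_N-\theta(0))=N^{-1/2}\sum_j\iota(Z_j)+o_{\mathbb P}(1)$ for some centered, square-integrable $\iota$.
- Whenever $\sqrt Nv_N$ converges, $\sqrt N(\check\theta_N-\theta(v_N))$ has the same limit law under $v_N$.

**Proposition 6 (Necessity).** *In this model, a regular asymptotically linear estimator, online or offline, exists if and only if Assumption 1 holds. In that case $\widehat\theta_N$ is one.*

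This is an instance of the principle that regular estimability forces differentiability (van der Vaart, 1991).

### 2.6 Proof sketch

The following lemma takes the place of Su and Zhu's Donsker-style lemma.

**Lemma 7.** *Under Assumptions 1 and 2, the vectors $\sqrt{n_{\#\mathbf s}}(\widehat\theta^{\mathbf s}-\theta^*)$ converge jointly to independent $\mathcal N(0,W)$ vectors, and $\widehat\sigma^2\to\sigma^2$ in probability.*

*Proof of Proposition 1.* This deduction is the one used by Su and Zhu. Lemma 7 and the delta method give $\sqrt N(\boldsymbol\mu-\mu^*\mathbf 1)\Rightarrow\mathcal N(0,\sigma^2\Sigma_\infty)$, where $\Sigma_\infty=\lim\Sigma$. The leaves make $\Sigma_\infty$ positive definite, and $\mathbf 1$ is an eigenvector by symmetry. In the limit, the mean is therefore independent of the residual quadratic form, which has law $\sigma^2\chi^2_{T-1}$. This gives the $t$ limit. For the optimal weights, $\mathbf 1^\top\Sigma\mathbf 1=T^2$, which gives the normal limit. ∎

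The difficulty in Lemma 7 is to prove, for one run, that
$$
\overline\theta-\theta^*=A\overline s+o_{\mathbb P}(n^{-1/2}),
$$
where $\overline s$ averages the conditional means of the subgradients. At a kink, individual subgradients do not even tend to zero.

We cut the run into blocks. Convexity bounds the squared error in this relation by the covariation between iterates and subgradients within blocks. Up to a small error, an identity for dual averaging expresses that covariation as the difference between two quadratic variations, one over steps and one over blocks.

In soft coordinates the path is a martingale plus a regular drift, so the two variations nearly agree. In stiff coordinates they need not agree. There, however, the iterate barely moves, so the coordinate of $Q^\top G_j$ tends to zero. Since $\psi''(0)=0$, its contribution vanishes.

## 3 Examples

**Penalized and constrained regression.** Consider a generalized linear model with canonical link, square-integrable loss, any finite convex penalty, and any closed convex constraint. Fix the law of the design $X$. Up to a constant, the objective depends on the response only through the tilt $v=\mathbb E[YX]$. Theorem 3 therefore applies for almost every value of this vector at which a minimizer exists. This includes Poisson regression with bounded design, which Su and Zhu's growth conditions exclude.

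**Infinite curvature.** For $f(\theta)=\theta_1^2/2+|\theta_2|^{3/2}$, we have $\varphi(v)=v_1^2/2+4|v_2|^3/27$. Assumption 1 holds with $A=\operatorname{diag}(1,0)$, although $f$ has neither a Hessian nor a kink at its minimizer.

**Dense kinks.** Take $f(\theta,z)=\|\theta\|^2/2+\|\theta-z\|_1$ on $\mathbb R^2$, where each coordinate of $Z$ is square integrable and has an atom at every rational. For a set of tilts of positive measure, the minimizer has one rational and one irrational coordinate. An active manifold contains the minimizers for all nearby tilts, so it would contain a segment along the irrational coordinate. The objective has kinks on every such segment, so no smooth active manifold exists. Theorem 3 covers almost all of these tilts.

## 4 Extensions

**Batch size.** Averaging $g$ over a fixed number of observations preserves Assumption 2 and divides $W$ by that number. With batches of size $d$, the multiplications by $Q$ cost $O(d)$ per observation. One eigendecomposition and $O(d^2)$ memory are still needed.

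**Linear memory.** The proof uses $Q$ only through the alignment property (5) below. If $\ker A$ is spanned by coordinate vectors, one may therefore take $Q=I$. This includes every invertible $A$.

One may also replace $\mu^{\mathbf t}$ by $\mu(\overline\theta_{\mathbf t})-\widehat a^\top\overline g_{\mathbf t}$, where $\overline\theta_{\mathbf t}$ and $\overline g_{\mathbf t}$ are the corresponding weighted averages of the iterates and of $\widetilde g$. Appendix B shows that $\overline\theta_{\mathbf t}-\theta^*$ and $\overline g_{\mathbf t}$ are $O_{\mathbb P}(N^{-1/2})$, so the change is $o_{\mathbb P}(N^{-1/2})$. Since $\kappa$ and $\widehat a$ can be accumulated column by column, no matrix is stored. In particular, on Su and Zhu's class of problems, Theorem 2 holds with the same order of time and memory as their procedure.

## 5 Discussion and Future Work

For convex problems, exact and efficient one-pass inference needs only a second-order expansion of the optimal value at one point, and convexity supplies that expansion at almost every tilt.

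The results are asymptotic, with fixed dimension and known horizon. No rate is claimed, the constants have not been tuned, and finite-sample performance has not been studied. It would be useful to find conservative intervals on the exceptional set where Assumption 1 fails, and to extend Lemma 12 to monotone variational inequalities.

## Appendix A. Proofs for a Single Run

Translate so that $\theta^*=0$ and $f(0)=0$. Then $f\ge0$ on $\Theta$ and $\varphi\ge\varphi(0)=0$. Let $P_0$ and $P_1$ be the orthogonal projections onto the kernel and range of $A$, and let $\lambda=1+\|A\|_F$. Constants $C$ depend only on the problem. We abbreviate "uniformly integrable" to UI.

### A.1 Preliminaries

**Lemma 8.** *Under Assumption 1:*

*(a) If $\tau\to0$, $v=O(\tau)$, and $\theta\in\Theta$ satisfies $v^\top\theta-f(\theta)\ge\varphi(v)-o(\tau^2)$, then $\theta=Av+o(\tau)$.*

*(b) If $v^\top z\le f(z)$ for all $z\in\Theta$, then $Av=0$. Consequently $\partial f(0)\subset\ker A$, and $As(\Pi\theta)\to0$ and $A\eta(\theta)\to0$ as $\theta\to0$.*

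*Proof.* (a) Fix $\varepsilon>0$. Uniformly over unit vectors $e$,
$$
\varepsilon\tau\,e^\top\theta\le\varphi(v+\varepsilon\tau e)-\varphi(v)+o(\tau^2)
\le\varepsilon\tau\,e^\top Av+\tfrac12\lambda\varepsilon^2\tau^2+o(\tau^2).
$$
Thus $\limsup\|\theta-Av\|/\tau\le\lambda\varepsilon/2$, and $\varepsilon$ is arbitrary.

(b) The hypothesis gives $\varphi(tv)=0$ for $0\le t\le1$. Hence $v^\top Av=0$, and so $Av=0$. The vectors $s(\Pi\theta)$ and $\eta(\theta)$ are bounded near $0$. Limit points of the first lie in $\partial f(0)$. Limit points $v$ of the second satisfy $v^\top z\le0\le f(z)$ on $\Theta$. Both kinds therefore lie in $\ker A$. ∎

**Lemma 9 (The pilot).** *In probability, $\widetilde\theta_0\to0$, $\widehat A\to A$, $\widehat a\to A\nu$, $\kappa\to20\lambda$, and*
$$
\max_i\min\{\|P_0Q_i\|,\|P_1Q_i\|\}\to0.\tag{5}
$$

*Proof.* Fix $v=v_i$, and let $z$ minimize $f_v(\theta)=f(\theta)-v^\top\theta$ over $\Theta$. By Lemma 8(a), $\|z\|\le1$ for large $N$. Put $\gamma=m^{-3/4}$ and $g_j=g(\vartheta_{j-1},Z_j)$. Nonexpansiveness of $\Pi$ and convexity give
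$$
\|\vartheta_k-z\|^2+2\gamma\sum_{j<k}\big(f_v(\vartheta_j)-f_v(z)\big)\le\|\vartheta_0-z\|^2+Y_k,
$$
where
$$
Y_k=\sum_{j\le k}\Big\{\gamma^2\|g_j-v\|^2-2\gamma(\vartheta_{j-1}-z)^\top\big(g_j-s(\vartheta_{j-1})\big)\Big\}.
$$
Stop when $Y_k$ first exceeds one. Before that time the iterates lie in a fixed ball. By Doob's inequality, the stopped process satisfies $\mathbb E\max_{k\le m}|Y_k|\le C(m\gamma^2+\sqrt m\gamma)\to0$. So no stopping occurs, with probability tending to one.

On that event, Jensen's inequality gives $f_v(\widetilde\theta_i)-f_v(z)=O(m^{-1/4})=o(\tau^2)$. Lemma 8(a) yields $\widetilde\theta_i=Av_i+o_{\mathbb P}(\tau)$, which proves the first four limits.

If $A=0$, (5) is trivial. Otherwise let $\lambda_+$ be the least positive eigenvalue of $A$, let $\lambda_i$ be the eigenvalue belonging to $Q_i$, and let $\delta=\|\widehat A-A\|$. From $\|(A-\lambda_iI)Q_i\|\le\delta$ we get
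$$
|\lambda_i|\,\|P_0Q_i\|\le\delta,\qquad(\lambda_+-|\lambda_i|)\|P_1Q_i\|\le\delta .
$$
The minimum in (5) is thus at most $2\delta/\lambda_+$. ∎

**Localization.** Choose $r\in(0,1]$ such that $\varphi(v)\le\lambda\|v\|^2/2$ for $\|v\|\le r$, and such that the UI condition holds on $\Theta_r=\Theta\cap\{\|\theta\|\le r\}$. Until the end of Appendix B, we analyze the runs with $\Theta_r$ in place of $\Theta$.

This replacement can only decrease $\varphi$, and by Lemma 8(a) it leaves $\varphi$ unchanged near $0$. It also leaves $\widetilde g(\theta,z)$ unchanged for $\|\theta\|\le r$, because $\|\Pi\theta\|\le\|\theta\|$. Appendix B shows that all iterates stay in this ball with probability tending to one. On that event, the localized and actual procedures coincide.

After localization, the family $\{\|\widetilde g(\theta,Z)\|^2:\theta\in\mathbb R^d\}$ is UI. Write $\widetilde s(\theta)=\mathbb E\widetilde g(\theta,Z)$. Lemma 8(b) and Assumption 2 give, as $\theta\to0$,
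$$
\mathbb E\|A\widetilde g(\theta,Z)-Ag(\Pi\theta,Z)\|^2\to0,\qquad
A\widetilde s(\theta)\to0,\qquad
A\operatorname{Cov}(\widetilde g(\theta,Z))A\to W.\tag{6}
$$

### A.2 Convexity and moment bounds

Consider a run with deterministic $y$, $Q$, and $\kappa\in[16\lambda,24\lambda]$. Set
$$
b=\sqrt n\,y,\qquad u_j=\sqrt n\,\theta_j,\qquad\Psi(G)=\kappa\sum_i\psi(Q_i^\top G),
$$
so that $u_j=b-\nabla\Psi(G_j)$. Write $G_k=S_k+M_k$, where $S_k=n^{-1/2}\sum_{j<k}\widetilde s(\theta_j)$ and $M$ is a martingale. Define
$$
\mathcal E_k=\sum_{j<k}u_j^\top(S_{j+1}-S_j),\qquad
\overline u_{p,q}=\frac1{q-p}\sum_{j=p}^{q-1}u_j,\qquad \overline u=\overline u_{0,n},
$$
$$
U=\max_{k\le n}\big(\|u_k\|+\|S_k\|+\|M_k\|\big),\qquad
\varphi_n(x)=n\varphi(x/\sqrt n).
$$
By Assumption 1, $\varphi_n(x)\to x^\top Ax/2$ uniformly on bounded sets.

**Lemma 10.** *For $0\le p<q\le n$, $t=(q-p)/n$, and all $\|x\|\le\sqrt n$, we have pathwise*
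$$
\mathcal E_q-\mathcal E_p\ge t\left\{\varphi_n\Big(\frac{S_q-S_p}t\Big)+x^\top\overline u_{p,q}-\varphi_n(x)\right\}.\tag{7}
$$
*In particular, $\mathcal E_k$ is nondecreasing.*

*Proof.* Let $\delta=\|\theta-\Pi\theta\|$ and $z\in\Theta$. Since $\eta(\theta)^\top(\theta-z)\ge\delta$,
$$
\widetilde g(\theta,Z)^\top(\theta-z)\ge g(\Pi\theta,Z)^\top(\Pi\theta-z)+\delta .
$$
Taking expectations gives $\widetilde s(\theta)^\top(\theta-z)\ge f(\Pi\theta)-f(z)+\delta$. For $\|v\|\le1$ we also have $f(\Pi\theta)+\delta\ge v^\top\theta-\varphi(v)$. Taking the supremum over $z$ yields
$$
\widetilde s(\theta)^\top\theta\ge\varphi(\widetilde s(\theta))+v^\top\theta-\varphi(v).
$$
Sum this over $\theta_p,\dots,\theta_{q-1}$ with $v=x/\sqrt n$, and apply Jensen's inequality to the first term. ∎

**Lemma 11.** *(a) We have $\mathbb EU^2+\mathbb E\mathcal E_n\le C(1+\|b\|^2)$, and*
$$
\mathbb E\big[\|\overline u\|^2;\ \|\overline\theta\|\le r\big]\le\tfrac14\|b\|^2+C .
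$$

*(b) If $b$ ranges over a bounded set, the variables $U^2$ and $n\|M_q-M_p\|^2/(q-p)$ are UI over all parameters.*

*(c) If $n\to\infty$ and $b$ stays bounded, then $n^{-1}\sum_{j<n}\mathbb E\|P_0u_j\|^2\to0$.*

*Proof.* Let $\Phi(G)=\Psi(G)-b^\top G$, and let $D(G',G)=\Psi(G')-\Psi(G)-\nabla\Psi(G)^\top(G'-G)$. For $p<q$,
$$
\Phi(G_q)-\Phi(G_p)=-u_p^\top(G_q-G_p)+D(G_q,G_p).\tag{8}
$$
Since $0\le\psi''\le1$ and $\psi(t)\ge t^2/4-1$, we have
$$
D(G',G)\le\frac\kappa2\|G'-G\|^2,\qquad
\Phi(G)\ge\frac\kappa8\|G\|^2-\kappa d-\frac{2\|b\|^2}\kappa,\qquad
\|u_j\|\le\|b\|+\kappa\|G_j\|.
$$
Summing (8) over single steps gives
$$
\frac\kappa8\|G_k\|^2+\mathcal E_k\le\frac{2\|b\|^2}\kappa+\kappa d+\frac\kappa{2n}\sum_{j<n}\|\widetilde g(\theta_j,Z_{j+1})\|^2+Y_k,\tag{9}
$$
where now $Y_k=-\sum_{j<k}u_j^\top(M_{j+1}-M_j)$ is a square-integrable martingale.

(a) Taking expectations in (9) gives $\mathbb E\mathcal E_n\le2\|b\|^2/\kappa+C$ and $\mathbb E\|u_k\|^2\le C(1+\|b\|^2)$. Doob's inequality then gives $\mathbb E\max_kY_k^2\le C(1+\|b\|^2)$ and $\mathbb E\max_k\|M_k\|^2\le C$. Returning to (9) bounds $\mathbb EU^2$.

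If $\|\overline\theta\|\le r$, then (7) with $x=\overline u/\lambda$ gives $\mathcal E_n\ge\|\overline u\|^2/(2\lambda)$. The second claim follows because $4\lambda/\kappa\le1/4$.

(b) By (9), $\max_k\|G_k\|^2$ is bounded by a multiple of the sum of a constant, an average of UI variables, and the $L^2$-bounded variable $\max_k|Y_k|$. It is therefore UI. Next,
$$
\|M_k-M_p\|^2=\sum_{j=p}^{k-1}\|M_{j+1}-M_j\|^2+2\sum_{j=p}^{k-1}(M_j-M_p)^\top(M_{j+1}-M_j).
$$
Multiply by $n/(q-p)$ and maximize over $p\le k\le q$. The first sum becomes an average of UI variables. The second is bounded in $L^2$ by Doob's inequality. This proves both claims.

(c) Fix $\Lambda>0$. Apply (7) to each single step, with $x$ of length $\Lambda$ in the direction of $P_0u_j$, or $x=0$ if $P_0u_j=0$. Since $Ax=0$, summing gives
$$
\frac\Lambda n\sum_{j<n}\mathbb E\|P_0u_j\|\le\mathbb E\mathcal E_n+o(1).
$$
Let $n\to\infty$ and then $\Lambda\to\infty$. Part (b) upgrades the convergence to second moments. ∎

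### A.3 Linearization without smoothness

**Lemma 12.** *Consider a sequence of runs with $n\to\infty$, $b$ bounded, $P_0b\to0$, and $Q$ satisfying (5). Then $\mathbb E\|\overline u-AS_n\|^2\to0$.*

*Proof.* Passing to subsequences, we may assume that each index $i$ is either *soft*, meaning $P_0Q_i\to0$, or *stiff*, meaning $P_1Q_i\to0$.

Fix an integer $L\ge2$ and put $h=2/L$. Below, $o(1)$ refers to $n\to\infty$ with $L$ fixed. Constants may depend on the bound for $b$, but not on $L$. Let $J$ be uniform on $\{0,\dots,n-1\}$ and independent of the data.

*Step 1: stiff coordinates and the choice of blocks.* For stiff $i$, Lemma 11(a) and (c), together with $P_0b\to0$, give
$$
\kappa\psi'(Q_i^\top G_J)=Q_i^\top(b-u_J)\to0
$$
in probability. The function $\psi'$ is strictly increasing and vanishes at zero, so $Q_i^\top G_J\to0$ in probability. Hence
$$
\mathbb E\psi''(Q_i^\top G_J)\to0\qquad(i\text{ stiff}).\tag{10}
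$$

Put $p_0=0$ and $p_L=n$. For $0<k<L$, let $p_k$ minimize $\mathbb E\|P_0u_j\|^2$ over the integers $j\in[kn/L,(k+\frac12)n/L]$. Then $t_k=(p_k-p_{k-1})/n$ lies in $[h/4,h]$.

Write $\Delta_k$ for an increment from $p_{k-1}$ to $p_k$, and put $\overline u_k=\overline u_{p_{k-1},p_k}$. By Lemma 11(c) and $u_0=b$,
$$
\mathbb E\|P_0u_{p_{k-1}}\|^2+\mathbb E\|P_0\overline u_k\|^2\to0\qquad(1\le k\le L).\tag{11}
$$

*Step 2: regularity of the soft drift.* Let $0<q-p\le hn$. The map $t\mapsto t\varphi_n(x/t)$ is nonincreasing, since $\varphi_n$ is convex and vanishes at zero. So (7) with $x=0$ gives
$$
h\,\varphi_n\big((S_q-S_p)/h\big)\le\mathcal E_q-\mathcal E_p .
$$
On $\{U\le\Lambda\}$, the left side equals $(S_q-S_p)^\top A(S_q-S_p)/(2h)$ up to a deterministic $o(1)$. Also $\mathbb E[U^2;U>\Lambda]$ is uniformly small for large $\Lambda$. Hence, uniformly in such $p,q$,
$$
\mathbb E\|P_1(S_q-S_p)\|^2\le Ch\,\mathbb E(\mathcal E_q-\mathcal E_p)+o(1).\tag{12}
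$$
Since $\mathbb E\|M_q-M_p\|^2\le Ch$, it follows, again uniformly, that
$$
\mathbb E\big(Q_i^\top(G_q-G_p)\big)^2\le Ch+o(1)\quad(i\text{ soft}),\qquad
\mathbb E\|P_1(u_q-u_p)\|^2\le Ch+o(1).\tag{13}
$$
For the second bound, expand $\nabla\Psi$ in the columns of $Q$. The soft terms are controlled by the first bound, and each stiff term is at most $C\|P_1Q_i\|U$.

*Step 3: comparison of the two variations.* Sum (8) once over steps and once over blocks. Both sums equal $\Phi(G_n)$, and the martingale terms have mean zero. Therefore
$$
\Xi:=\mathbb E\mathcal E_n-\sum_k\mathbb E\,u_{p_{k-1}}^\top\Delta_kS
=\sum_{j<n}\mathbb ED(G_{j+1},G_j)-\sum_k\mathbb ED(G_{p_k},G_{p_{k-1}}).
$$
We claim that
$$
\limsup_{L\to\infty}\ \limsup_{n\to\infty}\ \Xi\le0.\tag{14}
$$

The right side of the identity splits over coordinates, with the bounded factor $\kappa$. Fix $i$, put $X_j=Q_i^\top G_j$, and let $D_\psi$ be the scalar analogue of $D$. The function $\psi''$ is $1$-Lipschitz with values in $[0,1]$, so
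$$
\big|D_\psi(x+\delta,x)-\tfrac12\psi''(x)\delta^2\big|\le\delta^2\min\{1,|\delta|\}.\tag{15}
$$
Let $\zeta_j\le C$ be the conditional variance of $Q_i^\top\widetilde g(\theta_j,Z_{j+1})$ given the past. By (15) and uniform integrability,
$$
\sum_{j<n}\mathbb ED_\psi(X_{j+1},X_j)=\tfrac12\,\mathbb E\Big[\psi''(X_J)\big\{\zeta_J+(Q_i^\top\widetilde s(\theta_J))^2\big\}\Big]+o(1).\tag{16}
$$
For stiff $i$, this tends to zero by (10), while the block sum is nonnegative.

Now let $i$ be soft. Since $\theta_J\to0$ in probability, (6) shows that the bounded variable $Q_i^\top\widetilde s(\theta_J)$ tends to zero in probability. By (13), we may replace $X_j$ in (16) by its value at the start of its block, at a cost of $C\sqrt h+o(1)$. Put $\delta_k=Q_i^\top\Delta_kM$ and $\delta_k'=Q_i^\top\Delta_kS$. Orthogonality of martingale increments then gives
$$
\sum_{j<n}\mathbb ED_\psi(X_{j+1},X_j)\le\tfrac12\sum_k\mathbb E\big[\psi''(X_{p_{k-1}})\delta_k^2\big]+C\sqrt h+o(1).
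$$
On the other hand, convexity of $D_\psi$ in its first argument and (15) give
$$
\begin{aligned}
D_\psi(X_{p_k},X_{p_{k-1}})&\ge D_\psi(X_{p_{k-1}}+\delta_k,X_{p_{k-1}})-|\delta_k\delta_k'|\\
&\ge\tfrac12\psi''(X_{p_{k-1}})\delta_k^2-\delta_k^2\min\{1,|\delta_k|\}-|\delta_k\delta_k'|.
\end{aligned}
$$
We have $\sum_k\mathbb E\delta_k^2\le C$, and (12) gives $\sum_k\mathbb E(\delta_k')^2\le Ch+o(1)$. Thus $\sum_k\mathbb E|\delta_k\delta_k'|\le C\sqrt h+o(1)$.

Finally, the variables $H_k=\delta_k^2/t_k$ are UI over $n,L,k$ by Lemma 11(b). Hence
$$
\sum_k\mathbb E\big[\delta_k^2\min\{1,|\delta_k|\}\big]\le\max_k\mathbb E\big[H_k\min\{1,\sqrt{hH_k}\}\big],
$$
which tends to zero as $h\to0$, uniformly in $n$. This proves (14).

*Step 4: from the Fenchel gap to the linear relation.* Put $\xi_k=\Delta_kS/t_k$ and $\rho_k=\overline u_k-A\xi_k$. For $x=\xi_k+\rho_k/\lambda$,
$$
\tfrac12\xi_k^\top A\xi_k+x^\top\overline u_k-\tfrac12x^\top Ax
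=\xi_k^\top\overline u_k+\frac{\|\rho_k\|^2}\lambda-\frac{\rho_k^\top A\rho_k}{2\lambda^2}
\ge\xi_k^\top\overline u_k+\frac{\|\rho_k\|^2}{2\lambda}.
$$
On $\{U\le\Lambda\}$, apply (7) with this $x$ and replace $\varphi_n$ by its limit. Off this event, $\Delta_k\mathcal E\ge0$, and the last expression is at most an $L$-dependent multiple of $U^2$. Uniform integrability therefore gives
$$
\mathbb E\Delta_k\mathcal E\ge\mathbb E\,\overline u_k^\top\Delta_kS+\frac{t_k}{2\lambda}\mathbb E\|\rho_k\|^2-o(1).
$$
Summing over $k$,
$$
\frac1{2\lambda}\sum_kt_k\mathbb E\|\rho_k\|^2\le\Xi+\sum_k\mathbb E(u_{p_{k-1}}-\overline u_k)^\top\Delta_kS+o(1).
$$
In the last sum, the $P_0$ part tends to zero by (11). By (12), (13), and Cauchy–Schwarz, the $P_1$ part is at most
$$
Ch\sum_k\sqrt{\mathbb E\Delta_k\mathcal E}+o(1)\le Ch\sqrt{L\,\mathbb E\mathcal E_n}+o(1)\le C\sqrt h+o(1).
$$
Since $\overline u-AS_n=\sum_kt_k\rho_k$ and $\sum_kt_k=1$, Jensen's inequality gives
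$$
\mathbb E\|\overline u-AS_n\|^2\le2\lambda\,\Xi+C\sqrt h+o(1).
$$
Let $n\to\infty$ and then $L\to\infty$, using (14). ∎

## Appendix B. Proof of Lemma 7

By Lemma 9, there is a deterministic $\varepsilon_N\to0$ that bounds all the pilot errors with probability tending to one. Conditioning on the pilot, it suffices to treat any deterministic sequence of pilot outputs with errors at most $\varepsilon_N$.

Every run satisfies
$$
\sqrt n\,\widehat\theta=-AM_n+\mathcal R,\qquad
\mathcal R=(\overline u-AS_n)-(\widehat A-A)G_n,\qquad\|\mathcal R\|\le CU.\tag{17}
$$
Its data are independent of its anchor, so Lemmas 11 and 12 apply conditionally on the anchor. They give two implications:

- If $b=O_{\mathbb P}(1)$, then $U=O_{\mathbb P}(1)$ and $P_0\overline u=o_{\mathbb P}(1)$.
- If also $P_0b=o_{\mathbb P}(1)$, then $\mathcal R=o_{\mathbb P}(1)$.

**Stability.** Let $b_k$, $U_k$, and $\mathcal R_k$ belong to the $k$th run of the root. Let $\Omega_k$ be the event that all iterates of the earlier runs have norm at most $r$, and put $V_k=\mathbb E[\|b_k\|^2;\Omega_k]$. The lengths double, so Lemma 11(a) gives $V_{k+1}\le V_k/2+C$. Hence
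$$
V_k\le2^{1-k}\ell\varepsilon_N^2+C.\tag{18}
$$
For $0<r'\le r$, consider the first run containing an iterate of norm greater than $r'$. The probability that there is such a run in the root is at most
$$
\sum_{k\le R}\frac{C(1+V_k)}{\ell_kr'^2}\le\frac{C(\ell^{-1}+\varepsilon_N^2)}{r'^2}\to0 .
$$

Now $\ell\asymp N^{1/3}$ and $2^R\asymp N^{2/3}$. So (18) gives $b_{R-i}=O_{\mathbb P}(1)$ for each fixed $i\ge0$. The first implication, applied to the preceding run, gives $P_0b_{R-i}=o_{\mathbb P}(1)$. The second then gives $\mathcal R_{R-i}=o_{\mathbb P}(1)$.

The last run of the root and all non-root segments have lengths of order $N$. Induction down the tree therefore gives $U=O_{\mathbb P}(1)$ and $\mathcal R=o_{\mathbb P}(1)$ for every non-root segment. In particular, the maximum norm of all iterates in all runs is $o_{\mathbb P}(1)$. This justifies the localization.

**Early runs.** Let $n_0'=\sum_k\ell_k=n_0(1-o(1))$. The remainder in $\sqrt{n_0'}$ times the root estimate is $\sum_k\sqrt{\ell_k/n_0'}\,\mathcal R_k$. Since $\ell_k/n_0'\le2^{k-R}$, (18) gives
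$$
\sum_{k\le R-i}\sqrt{\ell_k/n_0'}\ \mathbb E[U_k;\Omega_k]\le C2^{-i/2}+CR\sqrt{\ell/2^R}=C2^{-i/2}+o(1).
$$
Let $N\to\infty$ and then $i\to\infty$. The root's remainder is thus $o_{\mathbb P}(1)$. The same bound with $i=0$ proves the two $O_{\mathbb P}(N^{-1/2})$ claims in Section 4.

Writing $\epsilon=\widetilde g(\theta,Z)-\widetilde s(\theta)$ for the noise at a step, we have shown that for every segment
$$
\sqrt{n_{\#\mathbf s}}\ \widehat\theta^{\mathbf s}=-\frac1{\sqrt{n_{\#\mathbf s}}}\sum_{\text{run steps in }\mathbf s}A\epsilon+o_{\mathbb P}(1).\tag{19}
$$

**Normality.** In the order of execution, the vectors $A\epsilon$ are martingale differences, and each belongs to exactly one segment. Their conditional covariances tend to $W$ uniformly in probability, by (6) and the uniform convergence of the iterates. Uniform integrability gives the Lindeberg condition.

The martingale central limit theorem states that a martingale array with these properties is asymptotically normal, with variance equal to the limit of the summed conditional variances (Hall and Heyde, 1980, Section 3.2). Applying it to linear combinations of the sums in (19) gives independent $\mathcal N(0,W)$ limits.

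**Variance.** By (6), the conditional means of $(\nu^\top A\widetilde g)^2$ tend to $\sigma^2$ uniformly in probability. The centered variables are UI martingale differences, so their average tends to zero in $L^1$ by truncation. Finally, replacing $A\nu$ by $\widehat a$ changes the average by $o_{\mathbb P}(1)$, because $N^{-1}\sum\|\widetilde g\|^2=O_{\mathbb P}(1)$. ∎

## Appendix C. Other Proofs

### C.1 Proof of Theorem 3

On a ball, the Lipschitz constant of a convex function is bounded by a multiple of its largest absolute value at the center and vertices of a larger cube. Thus $\|g(\theta,Z)\|$ has a square-integrable envelope on every ball. This gives the first two parts of Assumption 2.

Suppose Assumption 1 holds, and let $a$ be in the range of $A$. By Lemma 8(b), the directional derivatives $f'(0;a)$ and $f'(0;-a)$ vanish. Dominated convergence gives
$$
\mathbb E\big[f'(0,Z;a)+f'(0,Z;-a)\big]=0 .
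$$
The integrand is the length of the interval $a^\top\partial f(0,Z)$. Applying this to a basis of the range shows that $P_1\partial f(0,Z)$ is almost surely a single point. Subdifferentials are locally bounded and have closed graphs. Hence
$$
P_1g(\theta,Z)\to P_1g(0,Z)\quad\text{almost surely and in }L^2\qquad(\theta\to0).\tag{20}
$$
This gives the last part of Assumption 2.

The problem tilted by $v$ has conjugate $\varphi(v+\cdot)$. If it has a minimizer, then $v$ lies in the convex set $\{\varphi<\infty\}$, whose boundary is Lebesgue null. Alexandrov's theorem states that a finite convex function on an open convex set has a second-order expansion at almost every point (Rockafellar and Wets, 1998, Theorem 13.51). This is Assumption 1. ∎

### C.2 Proof of Proposition 4

Put $\omega_k=2^{k^2}$ and define
$$
f'(\theta)=\theta+\sum_{k\ge1}2^{-k-1}\omega_k^{-1}\sin(\omega_k\theta).
$$
Then $f''$ is continuous with values in $[\frac12,\frac32]$.

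For almost every $\theta$, $\limsup_k|\sin(\omega_k\theta)|>0$. Otherwise $\int_E\sin^2(\omega_k\theta)\,d\theta\to0$ for a set $E$ of finite positive measure, contradicting the Riemann–Lebesgue lemma. Since $f'$ is bi-Lipschitz, $\theta^*=(f')^{-1}(v)$ has this property for almost every $v$. Fix such a $v$. Constants below may depend on $v$ and on the configuration.

**Fluctuations.** Along a thread of the original procedure, the errors $x_j=\theta_j-\theta^*$ satisfy
$$
x_j=(1-\gamma_jh_j)x_{j-1}-\gamma_jZ_j
$$
with predictable $h_j\in[\frac12,\frac32]$. Since $\gamma_{j-1}/\gamma_j=1+o(\gamma_j)$, induction on the second and fourth moments gives
$$
\mathbb Ex_j^2\ge c\gamma_j,\qquad\mathbb Ex_j^4\le C\gamma_j^2.\tag{21}
$$
For any numbers $h_l\in[\frac12,\frac32]$, we also have
$$
\gamma_i\sum_{j\ge i}\prod_{l=i+1}^j|1-\gamma_lh_l|\le C.\tag{22}
$$
Indeed, for large $i$ each term, including the factor $\gamma_i$, is at most $\gamma_j\prod_{l=i+1}^j(1-\gamma_l/4)$, and these are bounded by a telescoping sum.

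A thread's error is $\sum_ja_jx_j$, where $0\le a_j\le C/N$, and $a_j\ge c/N$ on the leaf. By (22), its derivative in each $Z_i$ is $O(1/N)$. The Gaussian Poincaré inequality bounds its variance by $C/N$. All threads have the same mean error $m_N$, so
$$
\overline\mu-\mu^*=m_N+O_{\mathbb P}(N^{-1/2}),\qquad\mathrm{SE}=O_{\mathbb P}(N^{-1/2}).
$$
It remains to show that $\sqrt N|m_N|\to\infty$ along a subsequence.

**Bias.** Let $k\to\infty$ along indices with $|\sin(\omega_k\theta^*)|\ge c$. Take $N=\lceil(k\omega_k)^{2/\beta}\rceil$, so that $\gamma_N\asymp(k\omega_k)^{-2}$. Put
$$
\Gamma=2^{-k-1}\omega_k,\qquad H=1+\sum_{i\le k}2^{-i-1}\cos(\omega_i\theta^*),\qquad \rho(x)=f'(\theta^*+x)-v-Hx .
$$
Expanding the first $k$ terms of the series and bounding the rest gives
$$
\rho(x)=-\tfrac12\Gamma\sin(\omega_k\theta^*)x^2+O\big(\Gamma x^2\min\{1,\omega_k|x|\}+\omega_{k-1}x^2+\omega_{k+1}^{-1}\big).\tag{23}
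$$
Solving the recursion for $\mathbb Ex_j$ gives
$$
m_N=O(1/N)-\sum_i\pi_i\,\mathbb E\rho(x_{i-1}),\qquad
\pi_i=\gamma_i\sum_{j\ge i}a_j\prod_{l=i+1}^j(1-\gamma_lH).
$$
Here $|\pi_i|\le C/N$ by (22), and $\pi_i\ge0$ for large $i$. On the first half of the leaf, $\pi_i\ge c/N$: keep the first $\lfloor1/(3\gamma_i)\rfloor=o(N)$ products, each of which is at least $1/2$.

Fix a small $\varepsilon>0$. By (21) and (23), the indices $i<\varepsilon N$ contribute at most $(C\varepsilon^{1-\beta}+o(1))\Gamma\gamma_N$ in absolute value. For $i\ge\varepsilon N$, the expected remainder in (23) is uniformly $o(\Gamma\gamma_N)$. The leading terms for these $i$ share one sign and contribute at least $c\Gamma\gamma_N$ in absolute value, with $c$ independent of $\varepsilon$.

For small enough $\varepsilon$, therefore,
$$
\sqrt N|m_N|\ge c\sqrt N\,\Gamma\gamma_N-o(1),\qquad
\sqrt N\,\Gamma\gamma_N\asymp2^{-k}k^{-1}N^{(1-\beta)/2}\to\infty,
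$$
because $N\ge2^{k^2}$. ∎

### C.3 Proof of Proposition 5

By (6) and (20), $A(\widetilde g(\theta,Z)-\widetilde s(\theta))\to Ag(0,Z)$ in $L^2$ as $\theta\to0$. Both sides are centered. Orthogonality of martingale differences lets us replace $A\epsilon$ by $Ag(0,Z)$ in (19). The $o(N)$ observations outside the runs contribute $o_{\mathbb P}(1)$. This proves (3).

Up to a constant, the objective under $P_t$ is the convex function $f+tF$, where $F(\theta)=\mathbb E[\chi(Z)(f(\theta,Z)-f(0,Z))]$. The function $F$ is locally Lipschitz. By (20) and dominated convergence,
$$
F(\theta)=c^\top\theta+o(\|\theta\|)+O(\|P_0\theta\|),\qquad c=P_1\mathbb E[\chi(Z)g(0,Z)].\tag{24}
$$

On $\Theta$ we have $f(\theta)\ge v^\top\theta-\varphi(v)$ for all $v$. Taking $v=\theta/\lambda$ gives $f(\theta)\ge\|\theta\|^2/(2\lambda)$ near $0$. By convexity, for small $t$ the set $\{\theta\in\Theta:f+tF\le0\}$ lies in a ball of radius $O(t)$. Hence $\theta_t^*$ exists, $\theta_t^*=O(t)$, and $f(\theta_t^*)=O(t^2)$.

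Next take $v$ of length $\Lambda t$ along $P_0\theta_t^*$. This gives $\limsup\|P_0\theta_t^*\|/t\le C/\Lambda$ for every $\Lambda$, so $P_0\theta_t^*=o(t)$.

The same bounds hold for a minimizer of $f(\theta)+tc^\top\theta$. By (24), $\theta_t^*$ therefore minimizes this tilted objective up to $o(t^2)$. Lemma 8(a) gives $\theta_t^*=-tAc+o(t)$, which is (4). ∎

### C.4 Proof of Proposition 6

Suppose $\check\theta_N$ is asymptotically linear with influence function $\iota$, and put $B=\mathbb E_0[\iota(Z)Z^\top]$. If $\sqrt Nv_N\to h$, Le Cam's third lemma gives, under $v_N$,
$$
\sqrt N(\check\theta_N-\theta(0))\Rightarrow\mathcal N\big(Bh,\operatorname{Cov}_0\iota(Z)\big).
$$
The estimator is thus regular exactly when $\sqrt N(\theta(v_N)-\theta(0))\to Bh$ for all such sequences. This is equivalent to
$$
\theta(v)=\theta(0)+Bv+o(\|v\|).\tag{25}
$$
For the nontrivial direction, given $v\to0$, take $N=\lfloor\|v\|^{-2}\rfloor$ and pass to a subsequence along which $N$ increases strictly and $\sqrt Nv$ converges.

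If (25) holds, then $\varphi(v)-\varphi(0)=\int_0^1v^\top\theta(tv)\,dt$ gives Assumption 1 with $A=(B+B^\top)/2$.

Conversely, suppose Assumption 1 holds. By (3) and Lemma 8(b), $\widehat\theta_N$ has influence function $AZ$. Lemma 8(a) gives (25) with $B=A$, so $\widehat\theta_N$ is regular. ∎
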